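\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Vhard}{V^{\mathrm{hard}}_B}
\newcommand{\Dset}{\Delta^{\mathrm{set}}_\lambda}

\title{A Direct Proof of the Hard-Budget Certificate\\
       for Cost-Penalized Active Feature Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Active Feature Acquisition (AFA), a predictor buys measurements one at a
time from a limited budget. The EIG-Cost policy buys the one whose expected
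information most exceeds its price. The central theorem of
\citet{bingham2026} bounds this policy's loss against the hard-budget optimum
by the price of its unspent budget plus a penalized greedy gap
$\Delta_\lambda$. We prove that theorem at full strength from one identity,
with no optimal policy and no intermediate dual bound. The saving is modest:
the theorem is weak duality, and our proof rearranges the classical argument
without adding an idea to it. The larger simplification concerns the
certificate's equal-cost structural form,
$\Delta_\lambda\le e^{-\gamma}I(Y;X_{[d]})$, where $\gamma$ is the
submodularity ratio. Its original proof uses the Das--Kempe theorem and an
unwritten case analysis, and asserts a false intermediate inequality. We
replace that proof by a single recursion, for non-adaptive selection with an
affordable penalized optimum. Small exact examples show that the structural
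bound fails if either restriction is removed.
\end{abstract}

\noindent\textbf{Keywords:} active feature acquisition, weak duality, greedy
algorithms, submodularity ratio

% ============================================================
\section{Introduction}
\label{sec:intro}

A diagnostic test is worth ordering when what it reveals justifies what it
costs. EIG-Cost turns this principle into a rule. It fixes an exchange rate
$\lambda\ge0$ between money and information, gives feature $j$ the score
\[
  \mathrm{EIG}(j\mid x_{\calS})-\lambda c_j ,
\]
and buys the best affordable feature for as long as its score is positive.
\citet{bingham2026} compares this rule with the best policy that obeys the
budget. His central result, the \emph{Lagrangian Approximation Bound}, is a
two-term certificate for the difference. A companion proposition, the
\emph{structural bound}, estimates one of the two terms when costs are equal.
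We ask how little is needed to prove them.

\paragraph{Contributions.}
Both of our proofs compare the greedy policy with one arbitrary feasible
competitor and never use the competitor's optimality.
\begin{enumerate}
  \item \textbf{The certificate from one identity}
        (Theorem~\ref{thm:cert}). The difference between two values is a
        difference in priced cost plus a difference in penalized value. Each
        part is bounded by a definition.
  \item \textbf{The structural bound from one recursion}
        (Proposition~\ref{prop:struct} and Corollary~\ref{cor:struct}). We
        charge the competitor for one feature per round, whether or not greedy
        is still buying. It then becomes irrelevant which of the two buys
        more, and no approximation theorem has to be quoted.
  \item \textbf{The limits of the structural bound}
        (Section~\ref{sec:examples}). It can fail under a binding budget,
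        against adaptive competitors, and with unequal costs.
\end{enumerate}

\paragraph{Scope of the guarantees.}
Theorem~\ref{thm:cert} has the generality of the original: adaptive policies,
unequal costs, discrete or continuous observations, and every $\lambda\ge0$.
Its known proofs are already only a few lines long. Ours has fewer steps than
Bingham's, but we do not claim a conceptual simplification of classical weak
duality (Remark~\ref{rem:saved}). The structural bound is a separate and
secondary statement, which we prove in corrected form.

\paragraph{Paper organization.}
Earlier work is credited in Section~\ref{sec:related}.
Sections~\ref{sec:formulation} and~\ref{sec:algorithm} fix the problem and the
policy. The proofs are in Section~\ref{sec:theory} and the counterexamples in
Section~\ref{sec:examples}. Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} assess the results.

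% ============================================================
\section{Related Work}
\label{sec:related}

\paragraph{Active Feature Acquisition.}
Greedy acquisition by information gain underlies EDDI \citep{ma2019}. The
formulation used here, the certificate for EIG-Cost, and the statement of the
structural bound all come from \citet{bingham2026}. We use none of that paper's
results in our proofs.

\paragraph{Lagrangian certificates.}
\citet{everett1963} observed that multiplier arguments apply to arbitrary
functions on arbitrary sets, and that a near-maximizer of the Lagrangian is
nearly optimal for the resources it consumes. \citet{larsson2006} divide the
primal--dual gap into Lagrangian suboptimality and a complementarity defect.
These are the two terms of the certificate, so the idea behind
Theorem~\ref{thm:cert} belongs to this literature.

\paragraph{Submodular optimization with costs.}
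Geometric decay of a residual is the method of \citet{nemhauser1978}, which
\citet{das2011} extended through the submodularity ratio. The closest result to
Proposition~\ref{prop:struct} is Theorem~3 of \citet{harshaw2019}. It gives the
same loss $e^{-\gamma}f(\calA)$ for arbitrary non-negative costs under a
cardinality constraint, but for a different algorithm, whose scores vary with
time and depend on $\gamma$. Their analysis also counts rounds in which nothing
is selected. We borrow that device, which is related to the dummy elements of
\citet{buchbinder2014}. For submodular objectives without a budget,
\citet{jin2021} prove a sharper bound for greedy selection by gain per unit
cost. With equal costs this already covers the uncapped case $\gamma=1$ of
Corollary~\ref{cor:struct}(i). \citet{zhu2024} obtain related bounds for
$\gamma<1$, using algorithms that take $\gamma$ as input.

% ============================================================
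\section{Problem Formulation}
\label{sec:formulation}

A target $Y$ and features $X_1,\dots,X_d$ have a known joint law. Feature $j$,
which may be a whole panel of measurements, costs $c_j>0$. The budget is $B>0$.

\begin{definition}[Policies and Their Values]
A policy $\pi$ uses its observations so far either to choose an unobserved
feature or to stop. Its transcript $H_T^\pi$ records its choices and everything
observed, including any variables supplied free at the start. Its value is
$V(\pi)=I(Y;H_T^\pi)$, and $C(\pi)$ is its expected total cost. The class
$\Pi_B$ consists of the deterministic policies that almost surely spend at most
$B$, and
\[
  \Vhard=\sup_{\pi\in\Pi_B}V(\pi).
\]
\end{definition}

\begin{definition}[Penalized Objective]
For $\lambda\ge0$, put $J_\lambda(\pi)=V(\pi)-\lambda C(\pi)$ and
$L(\lambda)=\sup_\pi J_\lambda(\pi)$. This supremum ranges over all policies,
regardless of the budget.
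\end{definition}

Buying a fixed set $\calA\subseteq[d]$ is a particular policy. We write
$f(\calA)=I(Y;X_{\calA})$ for its value, $J_\lambda(\calA)$ for its penalized
value, and $f(j\mid\calS)=f(\calS\cup\{j\})-f(\calS)$. The function $f$ is
non-negative, and it is monotone because its increments are conditional mutual
informations. In statements about $f$ we take it to be finite.

\begin{definition}[Submodularity Ratio, \citealp{das2011}]
The ratio $\gamma$ is the largest number in $[0,1]$ such that, for all disjoint
$\calS,\calR\subseteq[d]$,
\begin{equation}
  \sum_{j\in\calR}f(j\mid\calS)\;\ge\;
  \gamma\,\bigl[f(\calS\cup\calR)-f(\calS)\bigr].
\label{eq:ratio}
\end{equation}
\end{definition}

% ============================================================
\section{The EIG-Cost Algorithm}
\label{sec:algorithm}

After observing $X_{\calS}=x_{\calS}$, the policy $\pi^\lambda$ considers the
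unobserved features that it can still afford. It scores each by
$\mathrm{EIG}(j\mid x_{\calS})-\lambda c_j$, where
$\mathrm{EIG}(j\mid x_{\calS})=I(Y;X_j\mid X_{\calS}=x_{\calS})$. If some score
is positive, it buys a feature of highest score, using any fixed rule for ties.
Otherwise it stops. Thus $\pi^\lambda\in\Pi_B$. Its expected cost and its
penalized greedy gap are
\[
  B^\lambda=C(\pi^\lambda),\qquad
  \Delta_\lambda=L(\lambda)-J_\lambda(\pi^\lambda).
\]
The second definition presupposes $V(\pi^\lambda)<\infty$, which is automatic
when $Y$ takes finitely many values.

The \emph{non-adaptive variant} follows the same rule with score
$f(j\mid\calS)-\lambda c_j$. We call its output $\calS^\lambda$ and write
\[
  \Dset=\max_{\calA\subseteq[d]}J_\lambda(\calA)-J_\lambda(\calS^\lambda)
\]
for its gap against fixed sets.

% ============================================================
\section{Theoretical Analysis}
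\label{sec:theory}

Section~\ref{sec:cert} contains the whole proof of the main theorem.
Section~\ref{sec:struct} then bounds the penalized term for equal costs.

\subsection{The Hard-Budget Certificate}
\label{sec:cert}

\begin{theorem}[Lagrangian Approximation Bound, \citealp{bingham2026}]
\label{thm:cert}
For every $\lambda\ge0$,
\begin{equation}
  \Vhard\;\le\;V(\pi^\lambda)+\lambda(B-B^\lambda)+\Delta_\lambda ,
\label{eq:cert}
\end{equation}
and the last two terms are non-negative.
\end{theorem}

\begin{proof}
Every $\pi\in\Pi_B$ has $C(\pi)\le B$ and $J_\lambda(\pi)\le L(\lambda)$. Since
$V=\lambda C+J_\lambda$,
\begin{equation}
  V(\pi)-V(\pi^\lambda)
  =\underbrace{\lambda\bigl[C(\pi)-C(\pi^\lambda)\bigr]}_{\le\;\lambda(B-B^\lambda)}
  +\underbrace{J_\lambda(\pi)-J_\lambda(\pi^\lambda)}_{\le\;\Delta_\lambda},
\label{eq:identity}
\end{equation}
which gives \eqref{eq:cert}. At $\pi=\pi^\lambda$ both summands vanish, so both
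bounds are non-negative.
\end{proof}

\begin{remark}[What is saved]
\label{rem:saved}
The original proof selects an optimal policy, derives
$\Vhard\le L(\lambda)+\lambda B$, and then eliminates $L(\lambda)$ by
substitution. In \eqref{eq:identity} the two terms of the certificate appear
directly, and no optimum has to be attained. The only feasibility condition
used is $C(\pi)\le B$, so the same line covers randomized competitors that meet
the budget in expectation.

There is little else to remove. After cancellation, the right side of
\eqref{eq:cert} equals $L(\lambda)+\lambda B$, whichever policy plays the role
of $\pi^\lambda$. Every proof of the theorem, including ours, is therefore a
proof of weak duality. The greedy choice matters only when one estimates the
penalized term.
\end{remark}

\subsection{The Structural Bound for Equal Costs}
\label{sec:struct}

Identity \eqref{eq:identity} needs a bound on the penalized term only for
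competitors within the budget. We prove one for fixed sets.

\begin{proposition}[Comparison with an Affordable Set]
\label{prop:struct}
Let $c_j=c$ for all $j$. Every $\calA\subseteq[d]$ with $c|\calA|\le B$
satisfies
\begin{equation}
  J_\lambda(\calA)-J_\lambda(\calS^\lambda)\;\le\;e^{-\gamma}f(\calA).
\label{eq:struct}
\end{equation}
\end{proposition}

\begin{proof}
Let $\calS_t$ be the set held by the non-adaptive variant after $t$ rounds,
with $\calS_0=\emptyset$ and with the set left unchanged once the rule has
stopped. The sequence $J_\lambda(\calS_t)$ is non-decreasing, which settles
$\calA=\emptyset$. So let $k=|\calA|\ge1$ and define
\[
  r_t=f(\calA)-\lambda ct-J_\lambda(\calS_t).
\]
Because $|\calS_t|\le t$, we have $r_t\le f(\calA)-f(\calS_t)$.

For $t<k$, some feature is unobserved and the budget allows another purchase.
Hence $J_\lambda(\calS_{t+1})-J_\lambda(\calS_t)=\max\{m_t-\lambda c,\,0\}$,
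where $m_t=\max_{j\notin\calS_t}f(j\mid\calS_t)\ge0$. This holds after the rule
has stopped as well. It follows that
\[
  r_t-r_{t+1}
  \;\ge\; m_t
  \;\ge\;\frac1k\sum_{j\in\calA\setminus\calS_t}f(j\mid\calS_t)
  \;\ge\;\frac\gamma k\bigl[f(\calA)-f(\calS_t)\bigr]
  \;\ge\;\frac\gamma k\,r_t ,
\]
where the third inequality uses \eqref{eq:ratio} and monotonicity. Since
$1-\gamma/k\ge0$ and $r_0\le f(\calA)$, iteration gives
\[
  J_\lambda(\calA)-J_\lambda(\calS^\lambda)
  \;\le\;J_\lambda(\calA)-J_\lambda(\calS_k)
  \;=\;r_k
  \;\le\;\Bigl(1-\frac\gamma k\Bigr)^{k}f(\calA)
  \;\le\;e^{-\gamma}f(\calA).\qedhere
\]
\end{proof}

\begin{corollary}[Structural Certificate]
\label{cor:struct}
Let $c_j=c$ for all $j$.
\begin{enumerate}
  \item[(i)] If a set $\calA^*_\lambda$ maximizes $J_\lambda$ over all subsets
        of $[d]$ and costs at most $B$, then
        \[
          \Dset\;\le\;e^{-\gamma}f(\calA^*_\lambda)
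               \;\le\;e^{-\gamma}I(Y;X_{[d]}).
        \]
  \item[(ii)] For every budget $B$,
        \[
          (1-e^{-\gamma})\max_{c|\calA|\le B}f(\calA)
          \;\le\;f(\calS^\lambda)+\lambda\bigl(B-c|\calS^\lambda|\bigr).
        \]
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), put $\calA=\calA^*_\lambda$ in \eqref{eq:struct} and use monotonicity.
For (ii), let $c|\calA|\le B$ and split the difference in value as in
\eqref{eq:identity}:
\[
  f(\calA)-f(\calS^\lambda)
  =\lambda c\bigl(|\calA|-|\calS^\lambda|\bigr)
   +J_\lambda(\calA)-J_\lambda(\calS^\lambda)
  \le\lambda\bigl(B-c|\calS^\lambda|\bigr)+e^{-\gamma}f(\calA).\qedhere
\]
\end{proof}

\begin{remark}[Relation to the original argument]
\label{rem:original}
Bingham's argument also works with fixed sets and with a run that ends on a
non-positive score, although his proposition does not list these restrictions.
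It applies the Das--Kempe theorem at size $|\calS^\lambda|$. It then appeals to
a case analysis on the size of $\calA^*_\lambda$ for the inequality
\begin{equation}
  \Dset\;\le\;\max_{|\calA|\le|\calS^\lambda|}f(\calA)-f(\calS^\lambda).
\label{eq:false}
\end{equation}
Example~\ref{ex:gap} refutes \eqref{eq:false}. Our recursion avoids it by
running for $|\calA|$ rounds, however many features greedy buys. The
Das--Kempe bound is then a consequence, namely
Corollary~\ref{cor:struct}(ii) at $\lambda=0$.
\end{remark}

% ============================================================
\section{Exact Examples}
\label{sec:examples}

\paragraph{Setup.}
Information is measured in bits, and $Z_1,Z_2,\dots$ are independent fair bits.
In each example the features are functions of a finite-valued $Y$, so
$f(\calA)=H(X_{\calA})$. Subadditivity of conditional entropy,
$H(X_{\calR}\mid X_{\calS})\le\sum_{j\in\calR}H(X_j\mid X_{\calS})$, then gives
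$\gamma=1$. The examples concern the structural bound only.
Theorem~\ref{thm:cert} holds in all of them.

\begin{example}[A positive gap at $\gamma=1$]
\label{ex:gap}
Let $Y=(Z_1,\dots,Z_6)$ and
\[
  X_1=(Z_1,Z_2,Z_3),\qquad X_2=(Z_4,Z_5,Z_6),\qquad X_3=(Z_2,Z_3,Z_4,Z_5),
\]
with $c=1$, $B=3$ and $\lambda=3/2$. Greedy buys $X_3$ and stops, since either
remaining feature adds only one bit. No single feature is more informative than
$X_3$, so the right side of \eqref{eq:false} is zero. However,
$\Dset\ge J_\lambda(\{1,2\})-J_\lambda(\{3\})=3-5/2>0$. This also refutes the
assertion in \citet{bingham2026} that the gap tends to zero as $\gamma\to1$.
\end{example}

\begin{example}[A binding budget]
\label{ex:cap}
Let $Y=(Z_1,Z_2)$, $X_1=Z_1$ and $X_2=Z_2$, with $c=B=1$ and $\lambda=0.1$.
Greedy can afford one feature, whereas the penalized optimum takes both. Thus
$\Dset=0.9>2/e=e^{-\gamma}I(Y;X_{[d]})$.
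\end{example}

\begin{example}[An adaptive competitor]
\label{ex:adaptive}
Let $W=(Z_1,\dots,Z_8)$, let $P$ be independent of $W$ and uniform on
$\{1,2,3,4\}$, and put $Y=(P,W)$. For $j\le4$, let $X_j$ equal $W$ if $P=j$ and
a blank symbol otherwise. Let $X_5=P$. Take $c=1$, $\lambda=3$ and $B=5$, so
that every policy is affordable. With $h$ the binary entropy,
$H(X_j)=h(1/4)+8/4<3$ for $j\le4$, and $H(X_5)=2$. Hence $\pi^\lambda$ buys
nothing. The policy that reads $X_5$ and then $X_P$ learns all ten bits of $Y$
at cost $2$. Therefore
\[
  \Delta_\lambda\;\ge\;10-3\cdot2\;=\;4\;>\;10/e\;=\;e^{-\gamma}I(Y;X_{[d]}).
\]
\end{example}

\begin{example}[Unequal costs]
\label{ex:costs}
This is a small instance of the obstruction described by
\citet[Section~3]{harshaw2019}. Let $Y=(Z_1,Z_2)$, $X_1=Z_1$, $X_2=Z_2$ and
$X_3=Y$, with costs $0.1$, $0.1$ and $1$. Take $\lambda=1$ and $B=2$. The
initial scores are $0.9$, $0.9$ and $1$, so greedy buys $X_3$ and stops. Since
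$J_\lambda(\{1,2\})=1.8$, we get
$\Dset\ge0.8>2/e=e^{-\gamma}I(Y;X_{[d]})$.
\end{example}

% ============================================================
\section{Discussion}
\label{sec:discussion}

\paragraph{Limitations.}
A shorter proof does not make $\Delta_\lambda$ easier to compute, and
Theorem~\ref{thm:cert} yields a number only when that gap can be bounded.
Corollary~\ref{cor:struct} needs no search over policies, but it requires a
lower bound on $\gamma$ and compares fixed sets only. Its proof also assumes
exact information gains.

\paragraph{Future directions.}
Example~\ref{ex:adaptive} shows that the ratio of the set function $f$ does not
give the bound $e^{-\gamma}I(Y;X_{[d]})$ against adaptive policies. A
hypothesis on the gains at each observed history is a natural substitute.
Example~\ref{ex:costs} excludes the verbatim extension to unequal costs, a
setting that \citet{bingham2026} leaves open. The same bound there requires
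further assumptions or a different score, such as that of \citet{harshaw2019}.

% ============================================================
\section{Conclusion}
\label{sec:conclusion}

The hard-budget certificate follows by writing $V=\lambda C+J_\lambda$ for two
policies and subtracting. For equal costs and fixed sets, one recursion bounds
the penalized difference against every affordable competitor. Together the two
steps give a structural certificate for non-adaptive selection at every budget.

% ============================================================
\begin{thebibliography}{99}

\bibitem[Bingham(2026)]{bingham2026}
J.~Bingham.
The Lagrangian structure of cost-penalized active feature acquisition.
arXiv:2610.21919, 2026.

\bibitem[Buchbinder et~al.(2014)]{buchbinder2014}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
Submodular maximization with cardinality constraints.
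In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2014.

\bibitem[Das and Kempe(2011)]{das2011}
A.~Das and D.~Kempe.
Submodular meets spectral: Greedy algorithms for subset selection, sparse
approximation and dictionary selection.
In \emph{International Conference on Machine Learning}, 2011.

\bibitem[Everett(1963)]{everett1963}
H.~Everett~III.
Generalized Lagrange multiplier method for solving problems of optimum
allocation of resources.
\emph{Operations Research}, 11(3):399--417, 1963.

\bibitem[Harshaw et~al.(2019)]{harshaw2019}
C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi.
Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and
applications.
In \emph{International Conference on Machine Learning}, 2019.
arXiv:1904.09354.

\bibitem[Jin et~al.(2021)]{jin2021}
T.~Jin, Y.~Yang, R.~Yang, J.~Shi, K.~Huang, and X.~Xiao.
Unconstrained submodular maximization with modular costs: Tight approximation
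and application to profit maximization.
\emph{Proceedings of the VLDB Endowment}, 14(10):1756--1768, 2021.

\bibitem[Larsson and Patriksson(2006)]{larsson2006}
T.~Larsson and M.~Patriksson.
Global optimality conditions for discrete and nonconvex optimization---with
applications to Lagrangian heuristics and column generation.
\emph{Operations Research}, 54(3):436--453, 2006.

\bibitem[Ma et~al.(2019)]{ma2019}
C.~Ma, S.~Tschiatschek, K.~Palla, J.~M. Hern\'andez-Lobato, S.~Nowozin, and
C.~Zhang.
EDDI: Efficient dynamic discovery of high-value information with partial VAE.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Nemhauser et~al.(1978)]{nemhauser1978}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher.
An analysis of approximations for maximizing submodular set functions---I.
\emph{Mathematical Programming}, 14:265--294, 1978.

\bibitem[Zhu et~al.(2024)]{zhu2024}
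Y.~Zhu, S.~Basu, and A.~Pavan.
Regularized unconstrained weakly submodular maximization.
arXiv:2408.04620, 2024.

\end{thebibliography}
\end{document}
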